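# Maximin Policy Learning When Participants Have Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker offers a treatment under a budget constraint, and individuals may refuse it. Chan, Marmer and Song (2025) derive the maximin policy when preferences are unknown but individuals have no private information about their potential outcomes. We remove that restriction. For every level of private information, from none to unrestricted, we characterize the exact worst-case gain from an offer and find all maximin policies. The gain is a difference between two envelopes of rescaled utility functions. It is computed by a polynomial-size linear program for discrete outcomes and has an explicit form under rank similarity. We also bound the minimax regret of learning the policy. With $n$ observations per group and arm, it has order $\min\{1,\sqrt{K/n}\}$ under unrestricted information, where $K$ bounds the ratio of marginal utilities. Without private information, it does not tend to zero when $K>1$.

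**Key words:** Policy learning; Almost stochastic dominance; Self-selection; Information design

**JEL Classification:** C14, C21, C44, D81, D83

## 1. Introduction

A policymaker (PM) who moves a program from an experiment to a new population controls who is offered treatment, but not who takes it. Chan, Marmer and Song (2025), henceforth CMS, study this problem when conditional outcome distributions carry over from the source population and participation incentives do not. Their main result, Theorem 2.1, gives the maximin policy under a budget. The PM keeps the covariate groups that pass an almost stochastic dominance test and ranks them by average effect per unit of cost.

That result assumes that, given covariates, whatever individuals know is independent of their potential outcomes. This excludes self-selection on privately anticipated outcomes, which is the usual reason for adopting a Roy model. The conclusion is sensitive to the assumption. Section 4 shows that an arbitrarily small amount of private information can remove almost all of the gain that their policy guarantees. With more information, the policy can do harm even when treatment is first-order dominant and everyone is risk neutral.

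We solve the problem without this assumption, and without their independence assumption on costs. A parameter $\eta\in[0,1]$ limits how much individuals know. The value $\eta=0$ gives the theorem of CMS, and $\eta=1$ imposes no restriction. The worst case is taken jointly over preferences, information, and the unidentified dependence between the two potential outcomes.

Full compliance can then rarely be guaranteed, but a positive gain from an offer often can. Our main theorem identifies this guaranteed gain exactly and shows that the PM should rank groups by its ratio to cost. The difficulty is that different individuals may refuse under different utility functions, so the beliefs that allow refusal form a nonconvex set. We handle this by giving each utility function its own location and scale, and taking envelopes of the resulting family.

Removing the assumption also changes the statistical problem. The orders of the minimax regret, each measured against the maximin policy of its own model, are as follows.

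| Restriction on private information | Minimax regret |
|---|---|
| Independence of outcomes (CMS), fixed $K>1$ | constant |
| Rank similarity | $\min\{1,K/\sqrt n\}$ |
| None | $\min\{1,\sqrt{K/n}\}$ |

Our work belongs to the treatment choice literature following Manski (2004) and Kitagawa and Tetenov (2018). Threshold rules under a budget are familiar from Bhattacharya and Dupas (2012) and Sun et al. (2025), and our contribution is the index to which the threshold applies. Athey et al. (2025) and Burgh and Melo (2026) allow noncompliance or selection on unobservables, but learn selection behavior from data. Kallus and Zhou (2021) guard against selection in the source sample, using the sensitivity model of Tan (2006). Our restriction on information is a one-sided analogue of that model, applied to the target population.

Our methods draw on information design. Representing information by a distribution of beliefs follows Kamenica and Gentzkow (2011), and Bergemann et al. (2022) bound counterfactuals over unknown information structures. Our envelope formula is related to the duality for persuasion problems in Dworczak and Kolotilin (2024). In our problem the receiver's utility is also chosen adversarially, and only the marginals of the prior are known. The reduction to two-point beliefs in Proposition 3.1 adapts an idea of Anunrojwong et al. (2022). Müller and Wiesel (2026) relate almost stochastic dominance to optimal transport, and the quantile form of the dominance margin in Section 2.5 is an instance of that connection.

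Section 2 derives the optimal policy. Section 3 treats computation and estimation, and Section 4 gives examples. Proofs are in Appendix A.

## 2. Optimal Treatment Assignments under Private Information

### 2.1. The Policy Objectives

We use the decision problem of CMS, with potential outcomes $Y(0),Y(1)$ normalized to lie in $[0,1]$. An individual observes a random vector $V=(X,V_{-X})$, of which the PM observes only $X\in\mathcal X$. An offer is accepted when $a(V)=1$, where
$$a(V):=\mathbf 1\{\mathbf E[u(Y(1),V)\mid V]\ge \mathbf E[u(Y(0),V)\mid V]\}.$$

For $1\le K<\infty$, let $\mathcal H_K$ consist of the nondecreasing differentiable functions on $[0,1]$ with $\sup h'\le K\inf h'$. Let $\mathcal H_\infty$ consist of all nondecreasing functions. The class $\mathcal U$ contains every measurable $u$ with $u(\cdot,v)\in\mathcal H_K$ for all $v$. As in CMS, constant utilities are allowed, and they lead to acceptance.

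A policy is a measurable offer probability $g:\mathcal X\to[0,1]$. The PM has a bounded measurable objective $q(y,x)$ and a budget $B>0$. An offer costs $C_O\ge0$, and treatment costs a further $C_T\ge 0$. Under a joint law $P$, the gain from $g$ is
$$W(g;u,P):=\mathbf E_P\big[g(X)a(V)\{q(Y(1),X)-q(Y(0),X)\}\big]$$
if $\mathbf E_P[g(X)(C_O+a(V)C_T)]\le B$, and $W(g;u,P):=-\infty$ otherwise.

### 2.2. Transfer and Private Information

We identify distributions with their CDFs. Write $F_d^x$ and $F_d^v$ for the laws of $Y(d)$ given $X=x$ and given $V=v$, and let $c(x):=\mathbf E[C_O+C_T\mid X=x]$.

**Assumption 2.1.** The pair $F^x=(F_0^x,F_1^x)$ and the cost $c(x)>0$ are identified in the source population and shared by the target population. The target covariate law is $P_X$, and $\mathbf E[c(X)]<\infty$.

For $\eta\in[0,1]$, let $\mathcal P_\eta$ be the set of laws of $(V,Y(0),Y(1),C_O,C_T)$ that agree with these objects and satisfy, almost surely,
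$$F_d^V(E)\ge(1-\eta)F_d^X(E)\quad\text{for all Borel sets }E\text{ and }d=0,1.\tag{2.1}$$
Thus private information can remove at most a fraction $\eta$ of the probability of any event. The independence condition of CMS implies (2.1) with $\eta=0$, while (2.1) is vacuous at $\eta=1$. Costs may depend on $V$ arbitrarily. The PM maximizes
$$\underline W_\eta(g):=\inf_{P\in\mathcal P_\eta}\ \inf_{u\in\mathcal U}W(g;u,P).$$

### 2.3. Envelope Characterization of the Guarantee

In this subsection we fix a covariate value and suppress it.

**2.3.1. Almost stochastic dominance.** For a pair $F=(F_0,F_1)$, define $\Delta:=F_1-F_0$ and
$$\tau_f(F):=\int f\,dF_1-\int f\,dF_0.$$
Call $F$ *safe* if $\tau_h(F)\ge0$ for all $h\in\mathcal H_K$. For $K<\infty$, define the *dominance margin*
$$m(F):=\int_0^1\Delta^-dy-K\int_0^1\Delta^+dy,$$
where $\Delta^\pm\ge0$ are the positive and negative parts. Let $h_1,h_2,\ldots$ enumerate the polynomials with rational coefficients that satisfy $1\le h'\le K$ on $[0,1]$.

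**Lemma 2.1.** *A pair $F$ is safe if and only if $\tau_{h_j}(F)\ge0$ for all $j$. For $K<\infty$, this is equivalent to $m(F)\ge0$.*

The last condition is that of Leshno and Levy (2002), namely $\int\Delta^+\le\int|\Delta|/(K+1)$. CMS set $K=(2-\epsilon)/\epsilon$ and state the cutoff as $\epsilon$. For that $K$ the cutoff is $\epsilon/2$, and our comparisons with their results use this correction.

**2.3.2. The guaranteed gain.** Define
$$T_df(y):=\eta f(y)+(1-\eta)\int f\,dF_d .$$
Let $\underline y_1$ be the smallest support point of $F_1$ and $\bar y_0$ the largest support point of $F_0$. The utilities that can lead to refusal are indexed by
$$A:=\{j\ge1:T_1h_j(\underline y_1)<T_0h_j(\bar y_0)\}.$$
Given scales $\lambda_j\ge0$ and locations $b_j\in\mathbf R$, put $f_j:=\lambda_jh_j+b_j$ and $f_0:=q$. For $I\subseteq\mathbf N=\{1,2,\ldots\}$, let
$$\Psi_I(\lambda,b):=\int\inf_{j\in I\cup\{0\}}T_1f_j\,dF_1-\int\sup_{j\in I\cup\{0\}}T_0f_j\,dF_0 .$$
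This quantity lies in $[-\infty,\tau_q(F)]$ and decreases as $I$ grows. The *guaranteed gain* is
$$G_\eta(F):=\sup_{\lambda\ge0,\ b}\Psi_A(\lambda,b).\tag{2.2}$$

At $\eta=1$, the formula values treated outcomes by the lower envelope of $q$ and the utilities, and untreated outcomes by the upper envelope. A utility is defined only up to location and scale, and the PM may choose these to her advantage.

We next describe the least favorable populations. For finite $I$, *weights* are Borel functions $w_{j,d}\ge0$, $j\in I\cup\{0\}$, with $\sum_jw_{j,d}=1$ for $d=0,1$. Write
$$\langle w_j,f\rangle:=\int w_{j,1}T_1f\,dF_1-\int w_{j,0}T_0f\,dF_0 .$$
The weights form a *split* if $\langle w_j,1\rangle=0$ and $\langle w_j,h_j\rangle<0$ for every $j\in I$. A split describes types with probabilities $p_j:=\int w_{j,0}\,dF_0=\int w_{j,1}\,dF_1$. Type $j\in I$ has utility $h_j$ and refuses, and type $0$ accepts. The *value* of the split is $\langle w_0,q\rangle$.

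**Lemma 2.2.** *The supremum in (2.2) is attained, and it equals the infimum of the values of all splits.*

### 2.4. Optimal Policy

Write $G_\eta(x)$ for (2.2) evaluated at $F^x$ and $q(\cdot,x)$. Define
$$\rho(x):=\frac{G_\eta(x)}{c(x)},\qquad \beta(k):=\mathbf E[c(X)\mathbf 1\{\rho(X)>k\}],\qquad k^*:=\inf\{k\ge0:\beta(k)\le B\}.$$
Call $g$ *feasible* if $\mathbf E[g(X)c(X)]\le B$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, and let $K\in[1,\infty]$ and $\eta\in[0,1]$.*

*(i) The function $G_\eta(x)$ is measurable, and every feasible policy satisfies*
$$\underline W_\eta(g)=\mathbf E[g(X)G_\eta(X)].$$
*Every other policy has $\underline W_\eta(g)=-\infty$.*

*(ii) An optimal policy is*
$$g^*(x)=\mathbf 1\{\rho(x)>k^*\}+r^*\mathbf 1\{\rho(x)=k^*\},$$
*where $r^*=0$ if $k^*=0$, and otherwise $r^*\in[0,1]$ is chosen so that $\mathbf E[g^*(X)c(X)]=B$. A feasible $g$ is optimal if and only if $g=g^*$ almost surely on $\{\rho\ne k^*\}$ and $k^*(B-\mathbf E[g(X)c(X)])=0$.*

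To recover the result of CMS, take $\eta=0$. If $F$ is safe, then $A$ is empty and $G_0=\tau_q$. Otherwise $\Psi_A\le\min\{\tau_q,0\}$, with equality at $\lambda_j=0$ and $b_j=\int q\,dF_0$. Part (i) is then their Lemma 2.2, and part (ii) yields their Theorem 2.1.

For general $\eta$, full compliance is guaranteed exactly when $A$ is empty. At $\eta=1$ this requires every treated outcome to be at least as large as every untreated outcome. Keeping a compliance test would therefore exclude all groups whose outcome ranges overlap in an interval. Theorem 2.1 instead credits each group with the gain that survives the worst pattern of refusals.

### 2.5. Rank Similarity

An intermediate model leaves the amount of information unrestricted but limits its form. Let $Q_d^x$ be the quantile function of $F_d^x$. A law in $\mathcal P_1$ is *rank similar* if one can write $Y(d)=Q_d^X(U_d)$, where each $U_d$ is uniform given $X$, and $U_0$ and $U_1$ have the same law given $V$. This condition comes from Chernozhukov and Hansen (2005). It is weaker than independence, and it allows individuals to know both outcomes exactly.

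For $K<\infty$, again suppressing $x$, define on $(0,1)$
$$\ell_q:=q(Q_1)-q(Q_0),\qquad \ell_K:=(Q_1-Q_0)^+-K(Q_1-Q_0)^-.$$
Set $G^{\rm rs}:=\tau_q$ if $\ell_K\ge0$ almost everywhere. Otherwise set
$$G^{\rm rs}:=\max_{\lambda\ge0}\int_0^1\min\{\ell_q(t),\lambda\ell_K(t)\}\,dt.\tag{2.3}$$

**Theorem 2.2.** *Let $K<\infty$. If the worst case is taken over rank similar laws, Theorem 2.1 holds with $G^{\rm rs}$ in place of $G_\eta$. For $q(y)=y$,*
$$\tau_q-(K-1)\int_0^1\min\{F_1,1-F_0\}\,dy\ \le\ G_1\ \le\ G^{\rm rs}=\max\{m,m/K\}.\tag{2.4}$$

For the mean outcome under rank similarity, the PM should therefore rank groups by $m(F^x)/c(x)$. The margin, whose sign alone matters in CMS, becomes the measure of benefit. The lower bound in (2.4) shows that the unrestricted guarantee can be positive when supports overlap.

## 3. Empirical Implementation

### 3.1. Computation of the Guarantee

Suppose that $F_0$ and $F_1$ each have at most $M$ support points, and let $Z$ be the product of their supports. For a probability $\mu$ on $Z$ with marginals $\mu_0,\mu_1$, let $F[\mu]$ be the pair with components $(1-\eta)F_d+\eta\mu_d$. Write $\delta_z$ for the point mass at $z$.

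For $z,z'\in Z$ such that $F[\delta_z]$ is not safe, define
$$t^*:=\sup\{t\in[0,1]:F[(1-t)\delta_z+t\delta_{z'}]\text{ is not safe}\},\qquad \mu^{z,z'}:=(1-t^*)\delta_z+t^*\delta_{z'}.$$
Finding $t^*$ only requires locating a sign change of a piecewise linear function with $O(M)$ pieces. Let $\mathcal E$ be the set of these measures.

**Proposition 3.1.** *For all $K\in[1,\infty]$ and $\eta\in[0,1]$,*
$$G_\eta(F)=\tau_q(F)-\max_{\alpha\ge0}\Big\{\sum_{\mu\in\mathcal E}\alpha_\mu\tau_q(F[\mu]):\ \sum_{\mu\in\mathcal E}\alpha_\mu\mu_d(\{y\})\le F_d(\{y\})\text{ for all }y,d\Big\}.$$
*This linear program has at most $M^4$ variables and $2M$ constraints other than nonnegativity.*

### 3.2. Estimation of the Optimal Policy

**Assumption 3.1.** $K<\infty$, and $q(\cdot,x)$ is nondecreasing and 1-Lipschitz for every $x$.

After rescaling, this covers the weighted average and sufficientarian objectives of CMS with bounded nonnegative weights. It excludes their qualification objective, to which the preceding results do apply. For pairs $F$ and $\tilde F$, let $\|F-\tilde F\|_1:=\sum_d\int_0^1|F_d-\tilde F_d|\,dy$ and
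$$D(F,\tilde F)^2:=\int_0^1\Big(\sqrt{F_1}-\sqrt{\tilde F_1}\Big)^2dy+\int_0^1\Big(\sqrt{1-F_0}-\sqrt{1-\tilde F_0}\Big)^2dy.$$

**Lemma 3.1.** *Under Assumption 3.1, the following hold.*

*(i) $G_1$ and $G^{\rm rs}$ are $K$-Lipschitz with respect to $\|\cdot\|_1$.*

*(ii) If $G_1(F)\ge0$, then $G_1(F)-G_1(\tilde F)\le3\sqrt K\,D(F,\tilde F)$.*

*(iii) $G_1\le G_\eta\le G_1+(K+2)(1-\eta)$.*

By (i), rounding continuous outcomes to a grid of mesh $\theta$ and applying Proposition 3.1 gives $G_1$ to within $2K\theta$.

We treat $P_X$ and $c$ as known, so that estimated policies meet the budget exactly. The *regret* of a policy $\hat g$ is $\max_g\underline W_\eta(g)-\underline W_\eta(\hat g)$. Given estimated distributions $\hat F^x$, the *plug-in policy* is the policy of Theorem 2.1(ii) with index $G_1(\hat F^x)$.

For the minimax statements, $\mathcal X$ is finite and the source sample consists of $n$ independent draws from each $F_d^x$. Let $\mathcal R_n(\eta)$ be the minimax expected regret over the unknown $(F^x)_x$, maximized over the known $(\mathcal X,P_X,c,q,B)$. Define $\mathcal R_n^{\rm rs}$ in the same way under rank similarity.

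**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold.*

*(i) For any covariate space and any measurable estimates $\hat F^x$, the regret of the plug-in policy is at most*
$$6\sqrt K\int D(F^x,\hat F^x)\,dP_X(x)+(K+2)(1-\eta).$$

*(ii) For all $n\ge1$ and $\eta\in[0,1]$,*
$$\max\Big\{\frac1{16}\min\Big\{1,\sqrt{\frac K{8n}}\Big\},\ \frac{(1-\eta)(K-1)}{32K}\Big\}\le\mathcal R_n(\eta)\le6\sqrt{\frac{2K}n}+(K+2)(1-\eta).$$

*(iii) For all $n\ge1$,*
$$\frac1{32}\min\Big\{1,\frac K{\sqrt{8n}}\Big\}\le\mathcal R_n^{\rm rs}\le\frac K{\sqrt n}.$$

The null policy has regret at most one. Hence the bounds match up to universal constants at $\eta=1$ and under rank similarity. For fixed $K>1$, the order is $n^{-1/2}+(1-\eta)$ uniformly in $\eta$. We do not determine the sharp dependence on $K$ when $\eta<1$.

In particular, for $K>1$, regret can be made to vanish uniformly in $\mathcal P_\eta$ only when $\eta=1$. This is compatible with the estimation results of CMS, which depend on anti-concentration of the dominance measure. Theorem 3.1 needs no such condition.

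## 4. Numerical Illustration

### 4.1. A Binary Treated Outcome

Let $q(y)=y$ and $K<\infty$. Suppose that $Y(0)=y_0\in(0,1)$ is constant and $Y(1)$ is Bernoulli with mean $p$. Put
$$\bar p:=\frac{Ky_0}{Ky_0+1-y_0},\qquad p_+:=(1-\eta)p+\eta.$$

**Lemma 4.1.** *If $p<\bar p$, then $G_\eta\le0$. If $(1-\eta)p\ge\bar p$, then $G_\eta=p-y_0$. In the remaining case,*
$$G_\eta=(p-\bar p)\,\frac{p_+-y_0}{p_+-\bar p}.$$

Take $K=3$ and two groups of equal size and cost, with a budget that covers one of them. Group A has $y_0=0.25$ and $p=0.52$. Group B has $y_0=0.75$ and $p=1$. The guaranteed gains per offer are as follows.

| | $\eta=0$ | $\eta=0.1$ | $\eta=0.5$ | $\eta=1$ |
|---|---|---|---|---|
| Group A | 0.270 | 0.094 | 0.039 | 0.030 |
| Group B | 0.250 | 0.250 | 0.250 | 0.250 |

The CMS policy chooses A, while ours switches to B in the last three columns. Now fix any $\eta>0$ and let $p\downarrow1/2$ in group A. The CMS policy still chooses A, and its guarantee tends to zero. Ours remains $0.25$.

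### 4.2. Harm under First-Order Dominance

Let $q(y)=\min\{y,1/2\}$, and suppose that everyone is risk neutral. There are two equally likely private types. The first has $Y(0)=1/2$ and $Y(1)\sim\text{Bernoulli}(0.7)$. The second has $Y(0)\sim\text{Bernoulli}(0.6)$ and $Y(1)=1/2$.

In the pooled group, treatment is first-order dominant and $\tau_q=0.025$. The CMS policy therefore makes the offer if the budget permits. Only the first type accepts, and the gain per offer is $\tfrac12(0.35-0.5)=-0.075$. Thus $G_1<0$, and our policy with $\eta=1$ makes no offer.

## Appendix A. Proofs

**Proof of Lemma 2.1.** For Lipschitz $h$, integration by parts gives $\tau_h=-\int h'\Delta\,dy$. Let $K<\infty$. Every nonconstant member of $\mathcal H_K$ can be rescaled so that $1\le h'\le K$. Over measurable slopes in $[1,K]$, the minimum of $-\int h'\Delta\,dy$ is $m(F)$.

Every such slope is an $L^1$ limit of slopes $h_j'$. This is immediate for $K=1$. For $K>1$, approximate the slope by a continuous function with values in $(1,K)$ and apply the Weierstrass theorem. Thus $\inf_j\tau_{h_j}=m(F)$, which proves the lemma for finite $K$.

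If $K=\infty$ and $F$ is not safe, then $\Delta>0$ somewhere, and hence on an interval by right-continuity. The margin is then negative for some finite $K'$, and the previous case supplies a suitable $h_j$. ■

**Proof of Lemma 2.2.** Let $G^\circ$ be the infimum of the values of splits, and let $\|q\|$ denote the supremum norm. For finite $I$, pointwise minimization over weights gives
$$\Psi_I(\lambda,b)=\min_w\Big\{\langle w_0,q\rangle+\sum_{j\in I}\big(\lambda_j\langle w_j,h_j\rangle+b_j\langle w_j,1\rangle\big)\Big\}.\tag{A.1}$$
In a split,
$$0>\langle w_j,h_j\rangle\ge p_j\{T_1h_j(\underline y_1)-T_0h_j(\bar y_0)\},$$
so $I\subseteq A$. Hence $\Psi_A\le\Psi_I\le\langle w_0,q\rangle$, and $G_\eta\le G^\circ$. It remains to find $(\lambda,b)$ with $\Psi_A(\lambda,b)\ge G^\circ$.

*Step 1: strict feasibility.* Fix a finite $I\subseteq A$. By continuity, each $j\in I$ has intervals $J_{j,1}\ni\underline y_1$ and $J_{j,0}\ni\bar y_0$ with $F_d(J_{j,d})>0$ and $\sup_{J_{j,1}}T_1h_j<\inf_{J_{j,0}}T_0h_j$. Set
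$$w_{j,0}=\frac{\theta\,\mathbf 1_{J_{j,0}}}{F_0(J_{j,0})},\qquad w_{j,1}=\frac{(\theta+s_j)\mathbf 1_{J_{j,1}}}{F_1(J_{j,1})},$$
and give the remainder to type $0$. For small $\theta>0$, there is $\kappa_I>0$ such that, whenever $\max_j|s_j|\le\kappa_I$, these are weights and
$$\langle w_j,1\rangle=s_j,\qquad\langle w_j,h_j\rangle\le-\kappa_I\qquad(j\in I).\tag{A.2}$$

*Step 2: finitely many utilities.* For $r,s\in\mathbf R^I$, let
$$\varphi(r,s):=\inf\{\langle w_0,q\rangle:\ \langle w_j,h_j\rangle<r_j,\ \langle w_j,1\rangle=s_j\text{ for }j\in I\}.$$
This function is convex and bounded below by $-2\|q\|$. By (A.2), it is finite near the origin. A convex function on Euclidean space that is finite near a point has a subgradient there. Hence there is $(\lambda^I,b^I)$ with
$$\varphi(r,s)\ge\varphi(0,0)-\lambda^I\cdot r-b^I\cdot s\quad\text{for all }r,s.$$
Since $\varphi$ is nonincreasing in $r$, we have $\lambda^I\ge0$. For arbitrary weights, put $s_j=\langle w_j,1\rangle$ and let $r_j\downarrow\langle w_j,h_j\rangle$. Together with (A.1), this gives
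$$\Psi_I(\lambda^I,b^I)\ge\varphi(0,0)\ge G^\circ.$$

*Step 3: passage to the limit.* For $j\in I$, apply (A.1) and (A.2) to the singleton $\{j\}$, taking $s_j=-\kappa_{\{j\}}\operatorname{sign}(b_j^I)$. Then
$$-2\|q\|\le\Psi_I(\lambda^I,b^I)\le\Psi_{\{j\}}(\lambda^I,b^I)\le2\|q\|-\kappa_{\{j\}}\big(\lambda_j^I+|b_j^I|\big).$$
Each coordinate is therefore bounded uniformly in $I$. Take $I_N=A\cap\{1,\ldots,N\}$, and extract a diagonal subsequence along which the multipliers converge coordinatewise to some $(\lambda,b)$.

For $N'\ge N$, we have $\Psi_{I_N}(\lambda^{I_{N'}},b^{I_{N'}})\ge G^\circ$. Continuity of $\Psi_{I_N}$ gives $\Psi_{I_N}(\lambda,b)\ge G^\circ$. Monotone convergence as $N\to\infty$ yields $\Psi_A(\lambda,b)\ge G^\circ$. ■

**Proof of Theorem 2.1.** Under a constant utility everyone accepts, and the expected cost is $\mathbf E[g(X)c(X)]$. No $(u,P)$ gives a higher cost. This settles infeasible policies and shows that feasible policies never violate the budget.

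*Lower bound in (i).* Fix $(u,P)$ and condition on $X=x$, outside a null set. Write $F=F^x$. For $\eta>0$, condition (2.1) makes
$$R_d^v:=\eta^{-1}\{F_d^v-(1-\eta)F_d\}$$
a probability measure. For $\eta=0$ we have $F_d^v=F_d$, and we set $R_d^v:=F_d$. In both cases,
$$\mathbf E[R_d^V\mid X=x]=F_d,\qquad\int f\,dF_d^v=\int T_df\,dR_d^v.$$
In particular, $R_d^V$ is almost surely concentrated on the support of $F_d$.

Fix $(\lambda,b)$. Let $\phi_1$ and $\phi_0$ be the lower and upper envelopes in $\Psi_A$, and put
$$\Phi(v):=\int\phi_1\,dR_1^v-\int\phi_0\,dR_0^v.$$
Then $\Phi(v)\le\tau_q(F^v)$, and $\Phi(v)\le\lambda_j\tau_{h_j}(F^v)$ for every $j\in A$.

If $v$ refuses, Lemma 2.1 gives an index $j$ with
$$0>\tau_{h_j}(F^v)\ge T_1h_j(\underline y_1)-T_0h_j(\bar y_0).$$
This index belongs to $A$, so $\Phi(v)\le0$. Hence $\Phi(V)\le a(V)\tau_q(F^V)$ almost surely. The function $\Phi$ is bounded above and has conditional mean $\Psi_A(\lambda,b)$. Maximizing over $(\lambda,b)$ gives
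$$\mathbf E[a(V)\tau_q(F^V)\mid X=x]\ge G_\eta(x).\tag{A.3}$$

*Measurability.* Call a *template* a finite $I$ together with nonnegative, rational-valued dyadic step functions $e_{j,d}$, $j\in I$, such that $\sum_je_{j,d}\le1$. There are countably many templates.

At each $x$, a template yields a split as follows. For each $j$, scale down whichever of $e_{j,0},e_{j,1}$ has the larger integral $\int e_{j,d}\,dF_d^x$ until the two integrals agree. Discard $j$ if the resulting pair $w_j$ has $\langle w_j,h_j\rangle\ge0$. Give all remaining weight to type $0$. This split and its value are measurable in $x$.

The weights $w_{j,d}$, $j\in I$, of any split at $x$ are $L^1(F_d^x)$ limits of templates. To see this, take conditional expectations on dyadic partitions and round down. Along such a sequence the scaling factors tend to one, eventually no index is discarded, and the values converge. By Lemma 2.2, $G_\eta(x)$ is therefore the infimum of the template values, and it is measurable. Iterated expectations and (A.3) now give $W(g;u,P)\ge\mathbf E[g(X)G_\eta(X)]$ for feasible $g$.

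*Upper bound in (i).* Fix $\theta>0$. At each $x$, select the first template whose value is below $G_\eta(x)+\theta$. Given $X=x$, let $V_{-X}=j$ with probability $p_j$. Given also $V_{-X}=j$, draw the two outcomes independently from
$$(1-\eta)\,dF_d+\eta\,p_j^{-1}w_{j,d}\,dF_d,\qquad d=0,1.$$
Take any nonnegative costs with sum $c(X)$. The resulting law belongs to $\mathcal P_\eta$ and satisfies $p_j\tau_f(F^{(x,j)})=\langle w_j,f\rangle$.

Give type $j\ge1$ the utility $h_j$, and give type $0$ a constant utility. Exactly type $0$ accepts, so $W(g;u,P)\le\mathbf E[g(X)G_\eta(X)]+\theta$. This proves (i).

*Part (ii).* The function $\beta$ is nonincreasing and right-continuous, and it tends to zero. Thus $k^*<\infty$ and $\beta(k^*)\le B$. If $k^*>0$, then $\mathbf E[c\mathbf 1\{\rho\ge k^*\}]=\beta(k^*-)\ge B$, so $r^*$ exists. For feasible $g$,
$$\mathbf E[(g^*-g)G_\eta]=\mathbf E[(g^*-g)(\rho-k^*)c]+k^*(B-\mathbf E[gc]).$$
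The integrand on the right and the last term are both nonnegative. They vanish exactly under the stated conditions. ■

**Proof of Theorem 2.2.** Fix $x$, and let $\nu^v$ be the common law of the ranks given $V=v$. These laws average to Lebesgue measure. If $1\le h'\le K$, then $h(Q_1)-h(Q_0)\ge\ell_K$. A refusing type therefore has $\int\ell_K\,d\nu^v<0$.

If $\ell_K\ge0$ almost everywhere, almost everyone accepts and the gain is $\tau_q$. Otherwise, for each $\lambda\ge0$,
$$a(v)\tau_q(F^v)\ge\int\min\{\ell_q,\lambda\ell_K\}\,d\nu^v.$$
Averaging shows that the gain is at least (2.3).

For the converse, let $h^*$ have slope $K$ on $\{\Delta>0\}$ and slope $1$ elsewhere. If $Q_1(t)\le y<Q_0(t)$, then $F_0(y)<t\le F_1(y)$, so $\Delta(y)>0$. Likewise, $\Delta<0$ on $[Q_0(t),Q_1(t))$. Hence $h^*(Q_1)-h^*(Q_0)=\ell_K$.

Take a measurable $w:(0,1)\to[0,1]$ with $\int w\ell_K<0$. Let $U_0=U_1=U$, and assign type $1$ with probability $w(U)$. The belief of this type has $\tau_{h^*}<0$. Its margin is negative, so it refuses under some $h_j$, and we use the first such index. Give everyone else a constant utility. The gain is $\int(1-w)\ell_q$.

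The constraint $\int w\ell_K<0$ can be satisfied, so the subgradient argument in Step 2 of Lemma 2.2 applies with this single constraint. It gives
$$\inf_{w:\int w\ell_K<0}\int(1-w)\ell_q=\max_{\lambda\ge0}\ \min_w\int\{(1-w)\ell_q+\lambda w\ell_K\},$$
which is (2.3). Restricting $w$ to rational-valued dyadic step functions does not change the infimum. Measurability and the policy statement now follow as in Theorem 2.1.

Let $q(y)=y$. By Fubini's theorem, $\int(Q_1-Q_0)^\pm dt=\int\Delta^\mp dy$. The integral in (2.3) is thus
$$\min\{1,\lambda\}\int\Delta^-dy-\max\{1,\lambda K\}\int\Delta^+dy.$$
It is maximized at $\lambda=1$ or $\lambda=1/K$, where it equals $m$ or $m/K$. If $\ell_K\ge0$ almost everywhere, then $\tau_q=m\ge0$, and the formula in (2.4) holds as well. Inclusion of the models gives $G_1\le G^{\rm rs}$.

Finally, let $y^*:=\inf\{y:F_0(y)+F_1(y)\ge1\}$, and take $f_j=h_j-h_j(y^*)+y^*$ in (2.2). Every $f_j$, including $f_0$, lies between $y-(K-1)(y^*-y)^+$ and $y+(K-1)(y-y^*)^+$. Therefore
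$$G_1\ge\tau_q-(K-1)\Big\{\int_0^{y^*}F_1\,dy+\int_{y^*}^1(1-F_0)\,dy\Big\},$$
which is the lower bound in (2.4). ■

**Proof of Proposition 3.1.** Given a split, let $\mu^j$ be the product of the two laws $p_j^{-1}w_{j,d}\,dF_d$. Then $\langle w_j,f\rangle=p_j\tau_f(F[\mu^j])$. The value of the split is therefore $\tau_q(F)-\sum_{j\in I}p_j\tau_q(F[\mu^j])$.

The set $\{\mu:\tau_{h_j}(F[\mu])\le\tau_{h_j}(F[\mu^j])\}$ is a simplex cut by one half-space, so its vertices have at most two atoms. At each vertex $\tau_{h_j}<0$, so one of the atoms, say $z$, has $\tau_{h_j}(F[\delta_z])<0$. The vertex thus lies between $\mu^{z,z}=\delta_z$ and some $\mu^{z,z'}$. It follows that $\mu^j$ is in the convex hull of $\mathcal E$. By linearity, the split gives a feasible $\alpha$ with the same value.

Conversely, multiply a feasible $\alpha$ by $1-\theta$, which makes the constraint at every support point slack. Replace each $\mu\in\mathcal E$ by a nearby measure whose pair is not safe. Sufficiently close replacements preserve feasibility. Assign each replacement to an index $j$ with $\tau_{h_j}<0$, and pool those with the same index. The densities of the pooled marginals with respect to $F_d$ form a split. Let the perturbations and $\theta$ tend to zero, and apply Lemma 2.2. ■

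**Proof of Lemma 3.1.** Since $q$ has oscillation at most one, Lemma 2.2 gives $|G_\eta|\le1$.

*Bounded scales.* Let $\eta=1$. At every pair of distributions, $\Psi_{\mathbf N}(\lambda,b)\le G_1$. We claim that equality holds at $F$ for some $(\lambda,b)$ with all $\lambda_j\le1$.

For $y^*\in[0,1]$, put $f_j^{y^*}:=h_j-h_j(y^*)+q(y^*)$. This function is at most $q$ to the left of $y^*$ and at least $q$ to the right. If $\underline y_1\ge\bar y_0$, choosing $f_j=f_j^{\bar y_0}$ gives $\Psi_{\mathbf N}=\tau_q(F)=G_1(F)$.

Otherwise $A=\mathbf N$, and we start from a maximizer in (2.2). If $\lambda_j>1$, then $f_j-q$ is continuous and increasing. Let $y^*$ minimize $|f_j-q|$ on $[0,1]$. The function $f_j^{y^*}-q$ vanishes at $y^*$, is nondecreasing, and has smaller increments than $f_j-q$. Hence $f_j^{y^*}$ lies between $q$ and $f_j$ everywhere. Replacing each such $f_j$ by $f_j^{y^*}$ cannot reduce $\Psi_{\mathbf N}$, which proves the claim.

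*Parts (i) and (ii).* Let $\phi_1\le q\le\phi_0$ be the resulting envelopes. Each is finite somewhere because $\Psi_{\mathbf N}$ is finite. Each is therefore finite everywhere, nondecreasing and $K$-Lipschitz. For any pair $\tilde F$, integration by parts gives
$$\int\phi_1\,d\tilde F_1-\int\phi_0\,d\tilde F_0=\phi_1(1)-\phi_0(0)-S(\tilde F),$$
where
$$S(\tilde F):=\int\phi_1'\tilde F_1\,dy+\int\phi_0'(1-\tilde F_0)\,dy.$$
Consequently,
$$G_1(F)-G_1(\tilde F)\le S(\tilde F)-S(F)\le K\|F-\tilde F\|_1.$$
By symmetry, this proves (i) for $G_1$.

If $G_1(F)\ge0$, then $S(F)\le\phi_1(1)-\phi_0(0)\le q(1)-q(0)\le1$. Put $s:=\sqrt K\,D(F,\tilde F)$. The triangle inequality in $L^2$ with weights $\phi_d'\in[0,K]$ gives $S(\tilde F)^{1/2}\le S(F)^{1/2}+s$. Hence
$$G_1(F)-G_1(\tilde F)\le\min\{2,\,2s+s^2\}\le3s,$$
which is (ii).

For $G^{\rm rs}$, note that $\ell_q\le\ell_K$ wherever $\ell_K\ge0$. Raising $\lambda$ above one therefore cannot increase the integrand in (2.3). In both cases of the definition,
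$$G^{\rm rs}=\max_{\lambda\in[0,1]}\int\min\{\ell_q,\lambda\ell_K\}\,dt.$$
The integrand is $K$-Lipschitz in each of $Q_0$ and $Q_1$. Since $\int|Q_d-\tilde Q_d|\,dt=\int|F_d-\tilde F_d|\,dy$, part (i) follows.

*Part (iii).* The first inequality follows from $\mathcal P_\eta\subseteq\mathcal P_1$ and Theorem 2.1(i) with a single covariate value.

For the second, take a maximizer at level $\eta$, with envelopes $\phi_d$, and let $\zeta:=1-\eta$. For $z=(y_0,y_1)$ in the product of the supports, write $f[z]:=f(y_1)-f(y_0)$ and $\Phi(z):=\phi_1(y_1)-\phi_0(y_0)$. Then
$$\Phi(z)\le\eta q[z]+\zeta.\tag{A.4}$$
Let $\bar\lambda_j:=\min\{\lambda_j,1\}$ for $j\in A$, and $\bar\lambda_j:=1$ otherwise. We claim that, for every $j\ge1$,
$$\Phi(z)\le\eta\bar\lambda_jh_j[z]+(K+1)\zeta.\tag{A.5}$$

Put $H:=\eta h_j[z]+\zeta\tau_{h_j}(F)$, so that $H\le\eta h_j[z]+K\zeta$. Suppose first that $j\in A$ and that either $\lambda_j\le1$ or $H<0$. Then $\Phi(z)\le\lambda_jH\le\bar\lambda_jH$, and (A.5) holds.

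In all other cases, $\bar\lambda_j=1$ and $H\ge0$. If $y_1\ge y_0$, then $q[z]\le h_j[z]$, and (A.5) follows from (A.4). If $y_1<y_0$, then (A.4) gives $\Phi(z)\le\zeta\le H+\zeta$, and (A.5) follows again.

Now take any split at level $1$, with product laws $\mu^j$ as in the proof of Proposition 3.1. The mixture $\sum_{j\ge0}p_j\mu^j$ has marginals $F_0$ and $F_1$. Integrate (A.4) against $p_0\mu^0$ and (A.5) against $p_j\mu^j$ for $j\in I$, and add. Since $\int h_j[z]\,d\mu^j<0$, we obtain
$$G_\eta\le\eta\langle w_0,q\rangle+(K+1)\zeta.$$
Taking the infimum over splits and using $G_1\ge-1$ completes the proof. ■

Lemma 4.1 is used in the proof of Theorem 3.1, so we prove it first.

**Proof of Lemma 4.1.** Let $\pi:=P\{Y(1)=1\mid V\}$. The admissible laws of $\pi$ are exactly those on $[(1-\eta)p,p_+]$ with mean $p$. The margin of the belief $\pi$ is $\pi(1-y_0)-K(1-\pi)y_0$, so this belief is safe if and only if $\pi\ge\bar p$. If $p<\bar p$, everyone may be uninformed and refuse. If $(1-\eta)p\ge\bar p$, everyone accepts.

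In the remaining case, $p_+>\bar p\ge y_0$. Let
$$L(\pi):=(\pi-\bar p)\frac{p_+-y_0}{p_+-\bar p},$$
which has slope at least one. For $\pi<\bar p$, we have $L(\pi)\le\pi-\bar p\le\min\{0,\pi-y_0\}$. On $[\bar p,p_+]$, comparison at the endpoints gives $L(\pi)\le\pi-y_0$. The gain is therefore at least $\mathbf E[L(\pi)]=L(p)$. This bound is approached with an accepting type at $p_+$ and a refusing type whose belief increases to $\bar p$. ■

**Proof of Theorem 3.1.** *Upper bounds.* Let $g^*$ be the policy of Theorem 2.1(ii) at $\eta=1$, and write $\hat G(x):=G_1(\hat F^x)$. In the next display, expectations are over $X$ only. Since $\hat g$ maximizes $\mathbf E[g\hat G]$ over feasible policies,
$$\mathbf E[(g^*-\hat g)G_1]\le\mathbf E[g^*(G_1-\hat G)]+\mathbf E[\hat g(\hat G-G_1)].$$
The policy $g^*$ is positive only where $G_1>0$, and $\hat g$ is positive only where $\hat G>0$. Lemma 3.1(ii) therefore bounds each term by $3\sqrt K\int D\,dP_X$. By Lemma 3.1(iii), moving to level $\eta$ adds at most $(K+2)(1-\eta)$ to the regret. This proves (i).

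For an empirical CDF, at each $y$ with $F_1(y)>0$,
$$\mathbf E\big(\hat F_1^{1/2}-F_1^{1/2}\big)^2\le\frac{\mathbf E(\hat F_1-F_1)^2}{F_1}\le\frac1n.$$
The left side is zero where $F_1(y)=0$. The same bound holds for $1-F_0$, so $\mathbf E[D]\le\sqrt{2/n}$. This gives the upper bound in (ii).

Under rank similarity, use the index $G^{\rm rs}(\hat F^x)$. The regret is at most $\int|G^{\rm rs}(\hat F^x)-G^{\rm rs}(F^x)|\,dP_X$. Since $\mathbf E\|\hat F^x-F^x\|_1\le1/\sqrt n$, Lemma 3.1(i) gives the upper bound in (iii).

*A two-point inequality.* We use Le Cam's method (see Tsybakov, 2009). Take two equally likely groups, $c=1$, $B=1/2$ and $q(y)=y$. Feasibility means $g(1)+g(2)\le1$. Let $G$ be the relevant index, and let $F,\tilde F$ satisfy $\gamma:=G(F)-G(\tilde F)^+>0$.

If the groups have distributions $(F,\tilde F)$, the regret of $g$ is at least $\gamma(1-g(1))/2$. If they have $(\tilde F,F)$, it is at least $\gamma g(1)/2$. The larger of the two expected regrets is therefore at least $\gamma(1-\mathrm{TV})/4$, where TV is the total variation distance between the two sample laws.

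Below, $F_0=\tilde F_0$, and the treated outcomes are Bernoulli with means $p$ and $\tilde p$. Let $\chi^2$ be the chi-square divergence between these Bernoulli laws, in either order. Change one group at a time, apply Pinsker's inequality, and bound the Kullback–Leibler divergence by $\chi^2$. This gives $\mathrm{TV}\le\sqrt{2n\chi^2}$. The minimax regret is thus at least
$$\frac\gamma4\Big(1-\sqrt{2n\chi^2}\Big).\tag{A.6}$$

*First lower bound in (ii).* In Lemma 4.1, take $y_0=1/2$, so that $\bar p=K/(K+1)$. Let $p=\bar p+\theta/(K+1)$ with $\theta\in(0,1]$, and let $\tilde p\uparrow\bar p$. Then $G_\eta(F)\ge G_1(F)=\theta/2$ and $G_\eta(\tilde F)\le0$. Moreover,
$$\chi^2=\frac{(p-\tilde p)^2}{\tilde p(1-\tilde p)}\to\frac{\theta^2}K.$$
With $\theta=\min\{1,\sqrt{K/(8n)}\}$, (A.6) yields $\theta/16$.

*Second lower bound in (ii).* We may assume $\eta<1$ and $K>1$. Put $\bar p=(1-\eta)/2$, which corresponds to $y_0=\bar p/(\bar p+K(1-\bar p))$. Take $p=1/2$ and let $\tilde p\uparrow1/2$, so that $\chi^2\to0$.

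By Lemma 4.1, $G_\eta(F)=1/2-y_0$. If $\eta>0$, then $G_\eta(\tilde F)\to(\bar p+\eta-y_0)/2$. If $\eta=0$, then $G_\eta(\tilde F)\le0$. In either case,
$$\lim\gamma\ge\frac{\bar p-y_0}2=\frac{\bar p(1-\bar p)(K-1)}{2(\bar p+K(1-\bar p))}\ge\frac{(1-\eta)(K-1)}{8K}.$$
The bound follows from (A.6).

*Lower bound in (iii).* Let $Y(0)$ be uniform on $\{0,1/2\}$. For a Bernoulli treated outcome with mean $p\le1/2$, the margin is $\{p-K(1/2-p)\}/2$. Take $p=1/2$ and $\tilde p=1/2-\theta/(2(K+1))$ with $\theta\in(0,1]$.

By (2.4), the two indices are $1/4$ and $(1-\theta)/4$, so $\gamma=\theta/4$. Also, $\chi^2=4(p-\tilde p)^2\le\theta^2/K^2$. With $\theta=\min\{1,K/\sqrt{8n}\}$, (A.6) yields $\theta/32$. ■
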